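\documentclass[aps,pra,reprint,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cont}{cont}
\newcommand{\id}{\mathds{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\nar}{\mathrm{n}}
\newcommand{\fla}{\mathrm{f}}

\begin{document}
\title{Optimal Information-theoretic Hardness of Out-of-time-order Correlators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the largest advantage that a constant number of time reversals can give in measuring a property of an unknown $n$-qubit evolution. An out-of-time-order correlator (OTOC) of two single-qubit Pauli operators, of any sufficiently large fixed order, requires $\Omega(n2^n)$ forward uses of the evolution, even with unlimited quantum memory. This is optimal: recent circuits for unitary transposition imply that $O(n2^n)$ forward uses reproduce any experiment with $O(1)$ forward and backward uses. For a pure-state four-point OTOC the cost is $\Theta(2^n)$. These results improve the $\Omega(2^{n/4})$ bound of Cotler, Schuster and Mohseni, which applies to experiments without quantum memory.
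\end{abstract}
\maketitle

\section{Introduction}

Out-of-time-order correlators (OTOCs) are a standard diagnostic of scrambling~\cite{LO,MSS}, and quantum processors now measure them by running a circuit and then its inverse~\cite{Mi,Google}. Most physical systems cannot be run backwards. Their OTOCs have to be inferred from forward evolution alone~\cite{Vermersch}, and one would like to know the price.

Cotler, Schuster and Mohseni~\cite{CSM} proved that the price can be exponential. They found an OTOC of an $n$-qubit unitary $U$ which is easy to measure with $U$ and $U^\dagger$, but needs $\Omega(2^{n/4})$ uses of $U$ alone if no ancillas are allowed. Separations are also known in the presence of quantum memory~\cite{SHH,Arihara,TW}. For instance, inverting a permutation of the basis states takes $\Theta(2^{n/2})$ forward queries~\cite{FK,HRY}.

A parallel line of work asks what it costs to \emph{implement} a function of an unknown $d$-dimensional unitary. The conjugate $\overline U$ takes $d-1$ queries~\cite{MSM}, and the inverse takes $\Theta(d^2)$~\cite{CYZ,Inv1,Inv2}. Three recent papers show that the transpose takes $\Theta(d\log d)$~\cite{Tr1,Tr2,Tr3}. These lower bounds concern circuits which must act on an arbitrary quantum input. They do not restrict an experiment whose output is a single number.

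Here we find the optimal separation for such experiments. We prove that an OTOC of fixed order requires $\Omega(n2^n)$ forward queries, whatever the memory, and that no constant-query experiment can be harder. To our knowledge, no lower bound superlinear in the Hilbert space dimension was known for a decision problem that is solvable with $O(1)$ queries to $U$ and $U^\dagger$.

Section~\ref{sec:review} introduces the correlators and Section~\ref{sec:defs} the two classes of experiments. Section~\ref{sec:result} states the results and outlines the main argument, and Section~\ref{sec:discussion} lists open questions. The Appendices contain the full proof.

\section{Review of OTOCs}\label{sec:review}

Let $\sigma_x(t)=U^\dagger\sigma_x^1U$ be the time-evolved Pauli operator of the first qubit, and let $\sigma_z^n$ act on the last qubit. An OTOC alternates the two, and so detects their failure to commute. The simplest version we consider is the four-point echo
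\begin{equation}
\mathsf{Echo}(U)=\langle0^n|\sigma_x(t)\,\sigma_z^n\,\sigma_x(t)\,\sigma_z^n|0^n\rangle .
\end{equation}
Repeating the alternation $q$ times at infinite temperature gives
\begin{equation}
\mathsf{OTOC}_q(U)=2^{-n}\tr\big[(\sigma_z^n\,\sigma_x(t))^q\big].
\end{equation}
Both are real numbers in $[-1,1]$. To \emph{estimate} one will mean to output it within additive error $1/3$, with probability at least $2/3$, for every $U$.

\section{Time-ordered and out-of-time-order experiments}\label{sec:defs}

We extend the definitions of~\cite{CSM} by allowing a quantum memory of any size.

\begin{definition}[Time-ordered experiment]
A time-ordered experiment with $T$ queries applies $U$ to the system at most $T$ times. Before, between and after the queries it performs arbitrary, adaptively chosen operations on system and memory. Its output is classical.
\end{definition}

\begin{definition}[Out-of-time-order experiment]
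An out-of-time-order experiment is the same, except that each query is $U$ or $U^\dagger$, as chosen from the earlier measurement outcomes.
\end{definition}

For fixed $q$, both correlators are estimated by out-of-time-order experiments with $O(1)$ queries and no memory. For $\mathsf{Echo}$, measure $\sigma_z^n$ on $\sigma_x(t)|0^n\rangle$. For $\mathsf{OTOC}_q$, write $(\sigma_z^n\sigma_x(t))^q=\sigma_z^nM^\dagger\sigma M$, where $\sigma\in\{\sigma_x^1,\sigma_z^n\}$ and $M$ contains $q$ queries. Apply $M$ to a random basis state, measure $\sigma$, and multiply by the initial value of $\sigma_z^n$.

\section{Optimal hardness of OTOCs}\label{sec:result}

We begin with a ceiling on every possible separation. It is a direct consequence of known circuits.

\begin{theorem}[Removing time reversal]\label{thm:upper}
The output distribution of any out-of-time-order experiment with $q$ queries is reproduced exactly by a time-ordered experiment with $O(q\,n2^n)$ queries.
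\end{theorem}
\begin{proof}
Complex conjugation of the initial state, all Kraus operators and all queries leaves the outcome probabilities unchanged. The conjugated experiment queries $\overline U$ and $U^T$. In dimension $d$ these channels can be implemented exactly and deterministically with $d-1$ queries~\cite{MSM} and $O(d\log d)$ queries~\cite{Tr1,Tr2,Tr3} to $U$, respectively.
\end{proof}

Lower bounds need new instances, since those of~\cite{CSM} are distinguished by a swap test once memory is available. For the echo, a permutation with random phases suffices. Using random phases to record forward queries is an idea from~\cite{Zhandry,TW}.

\begin{theorem}[Four-point OTOC]\label{thm:echo}
Estimating $\mathsf{Echo}(U)$ by a time-ordered experiment requires at least $2^n/6-1$ queries, and $O(2^n)$ queries suffice.
\end{theorem}
\begin{proof}
Let $d=2^n$ and $U|x\rangle=e^{i\theta_x}|\pi(x)\rangle$, with independent uniform phases and a uniform permutation $\pi$ fixing $0^n$. Then $\mathsf{Echo}(U)=\pm1$ according to the last bit of $x_*=\pi^{-1}(10^{n-1})$.

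Purify the experiment and suppose $T<d/2$. The state after $t$ queries is $\sum_J\psi_J\prod_{x\in J}e^{i\theta_x}$, summed over multisets $J$ of size $t$, and $\psi_J$ depends only on $\pi|_J$. Averaging over phases removes the cross terms. Put $p_t=\Ex\sum_{J\not\ni x_*}\|\psi_J\|^2$. These terms evolve by $U(\id-|x_*\rangle\langle x_*|)$, so
\[
p_t-p_{t+1}=\Ex\sum_{J\not\ni x_*}\|(\langle x_*|\otimes\id)\psi_J\|^2 .
\]
Given $\pi|_J$ with $x_*\notin J$, the string $x_*$ is uniform on at least $d-1-t$ values. Hence $p_t-p_{t+1}\le p_t/(d-1-t)$ and $p_T\ge(d-1-T)/(d-1)$. At most $d/2$ of those values share a last bit, so the sign is guessed wrongly with probability at least
\[
p_T\Big(1-\frac{d/2}{d-1-T}\Big)\ge\frac{d/2-1-T}{d-1}.
\]
This exceeds $1/3$ if $T<d/6-1$.

Conversely, $O(d)$ queries determine a vector $\phi$ within small constant distance of $\sigma_x^1U|0^n\rangle$, up to phase~\cite{GKKT}. Apply $U$ to a random basis state $x$ and test for $\phi$. The test succeeds with probability $1/d$, and then $x$ has law $|\langle x|U^\dagger|\phi\rangle|^2$. A constant number of successes gives the estimate.
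\end{proof}

Our main result is that higher orders reach the ceiling.

\begin{theorem}[Optimal hardness]\label{thm:main}
For every fixed $q\ge4000$, estimating $\mathsf{OTOC}_q(U)$ by a time-ordered experiment takes $\Theta(n2^n)$ queries.
\end{theorem}

Together with Theorem~\ref{thm:upper}, this says that $O(1)$ versus $\Theta(n2^n)$ is exactly the largest constant-query separation between the two classes of experiments.

In the hard instance, $U$ consists of $2q$ unitary blocks $X_i$ of dimension $d\approx2^n/2q$. The OTOC is then essentially the normalized trace of
\begin{equation}\label{eq:W}
W=X_{2q}^\dagger X_{2q-1}\cdots X_2^\dagger X_1 .
\end{equation}
This resembles the $k$-fold Forrelation problem~\cite{AA}. As in the lower bounds for that problem~\cite{RT,BS}, we bound a low-order correlation and then interpolate between two distributions.

First we take the blocks to be independent and Haar random. We show that the output of an experiment with fewer than $c_0d\ln d$ queries has correlation $O(d^{-10})$ with each entry of $W$. To follow a vector through $X_2^\dagger X_1$, the experiment must align what it knows about the outputs of $X_1$ and $X_2$. We record this knowledge in Young diagrams and construct a potential for the alignment, which grows by at most a factor $e^{O(T/d)}$ in $T$ queries. The difficulty, absent from the transposition problem, is that the experiment can steer each block towards the other. Second, an exact integration by parts shows that this one correlation controls the change in acceptance probability as we set the eigenvalues of $W$ to $1$, one at a time. Appendix~\ref{app:prelim} collects the tools and Appendix~\ref{app:proofs} gives the proofs.

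\section{Discussion}\label{sec:discussion}

Forward evolution can replace a constant number of time reversals at cost $O(n2^n)$, and for OTOCs of high fixed order this cost is necessary. It is far below the $\Theta(4^n)$ queries needed to reverse the evolution itself. All of these statements count queries only, and not gates.

We did not optimize the constant $4000$. The smallest order at which the factor $n$ appears is open, and the eight-point correlator measured in~\cite{Google} is a natural test case. It also remains open how the cost grows when the memory is limited, since Theorem~\ref{thm:upper} places no bound on it.

\onecolumngrid
\appendix

\section{Technical preliminaries}\label{app:prelim}

\subsection{Notation}

From now on $d$ is the dimension of one block. We will fix a small absolute constant $c_0>0$ and take $d$ sufficiently large. Put
\[
N=\lfloor c_0d\ln d\rfloor\ge d,\qquad m=\lceil\sqrt N\rceil,\qquad s_0=d^{7/8},\qquad D=d^{0.99}.
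\]
In an operator formula, $O(a)$ denotes an operator of norm $O(a)$. We write $\lesssim$ for inequality up to an absolute constant, and $\id_{\ge a}(A)$, $\id_{<a}(A)$, $\id_{=a}(A)$ for spectral projectors. On $\CC^d\otimes\CC^d$, let $S$ be the swap and $\Omega=|\omega\rangle\langle\omega|$, where $|\omega\rangle=\sum_a|aa\rangle$. For $\Gamma=\sum|a\rangle\langle b|\otimes\Gamma_{ab}$ on $\CC^d\otimes\cK$ and $\Lambda$ on $\CC^d\otimes\cK'$, define
\[
\tr_d\Gamma=\sum_a\Gamma_{aa},\qquad
\langle\Gamma,\Lambda\rangle=\sum_{a,b}\Gamma_{ab}\otimes\Lambda_{ab}=\langle\omega|\Gamma\otimes\Lambda|\omega\rangle .
\]
The pairing is an operator on $\cK\otimes\cK'$. It is positive whenever $\Gamma$ and $\Lambda$ are.

\subsection{Representations and Young diagrams}

We use standard facts about $U(d)$~\cite{FH}. A representation of degree $\ell$ is a sum of irreducibles $\cV_\lambda$, where $\lambda$ is a Young diagram with $\ell$ boxes and at most $d$ rows. The box in row $i$ and column $j$ has content $j-i$ and \emph{level} $z=d+j-i\ge1$. For a function $\varphi$, let $\Sigma_\varphi$ act on $\cV_\lambda$ as $\sum_{\square\in\lambda}\varphi(z)$. Let $L_{ab}$ be the generator representing $|a\rangle\langle b|$. The Casimir $\sum L_{ab}L_{ba}$ equals $d|\lambda|+2\cont(\lambda)$ on $\cV_\lambda$, where $\cont$ is the sum of the contents.

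On $\CC^d\otimes\cK$ define
\[
L=\sum_{a,b}|a\rangle\langle b|\otimes L_{ab},\qquad E=\sum_{a,b}|a\rangle\langle b|\otimes L_{ba}.
\]
These matrices add under tensor products, and $\tr_dL=\tr_dE$ is the degree. Pieri's rule and the Casimir give their spectra on $\CC^d\otimes\cV_\lambda$. The eigenvalues of $L$ are the levels of the removable boxes, together with $0$ if $\lambda_d=0$. On the constituent $\cV_{\lambda+\square}$, $E$ equals the content of the added box. Thus $E+d\succeq\id$, and $0\preceq L\preceq2N$ in degree at most $N$.

Call a representation of degree at most $N$ \emph{narrow} if its diagrams have at most $2m$ columns, and \emph{flat} if they have at most $2m$ rows. If it is narrow, then $E\preceq2m$ and $L\preceq d+2m$. If it is flat, then $E\succeq-2m$ and the nonzero eigenvalues of $L$ are at least $d-2m$. For two representations of degree at most $N$, put $C=\sum L_{ab}\otimes L'_{ba}=\langle L,E'\rangle=\langle E,L'\rangle$. Positivity of the pairing gives
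\begin{equation}\label{eq:Csign}
C\preceq2mN\ \text{ if either is narrow},\qquad C\succeq-2mN\ \text{ if either is flat}.
\end{equation}

For $|\lambda|<N$ and an addable box of level $z$, let $t_z=\dim\cV_{\lambda+\square}/\dim\cV_\lambda$. Then
\begin{equation}\label{eq:t}
t_z\ge z/N,\qquad \sum_{z<D}t_z\le4DN/d^2 .
\end{equation}
Indeed, the hook-content formula gives $t_z=zf^{\lambda+\square}/((|\lambda|+1)f^\lambda)$, where $f^\lambda$ counts standard tableaux. The branching rules then give the first bound, and also $\sum t_z/z\le1$. Since $\sum t_z=d$ and $\sum t_z(z-d)=\tr_dE=|\lambda|$, we obtain $\sum t_z(z-d)^2/z\le|\lambda|$. This implies the second bound.

\subsection{Purified experiments}

As in the compressed oracle method~\cite{Zhandry,MH,Foxman}, we regard the state of a purified experiment as a vector-valued function of the Haar-random unitary $X$. After forward queries its components lie in the space $\cP\subset L^2(U(d))$ of polynomials in the entries of $X$. By the Peter--Weyl theorem, $\cP=\bigoplus_\lambda\cP_\lambda$ with $\cP_\lambda\simeq\cV_\lambda\otimes\cV_\lambda$. The generators $L_{ab}=\sum_jX_{aj}\,\partial/\partial X_{bj}$ act on the left factor, and right translations act on the right factor.

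A query is the isometry $X=\sum|a\rangle\langle j|\,X_{aj}$ of $\CC^d\otimes\cP$. The Leibniz rule reads
\begin{equation}\label{eq:leibniz}
(L_{ab}-|b\rangle\langle a|)\,X=X\,L_{ab},
\end{equation}
where $|b\rangle\langle a|$ acts on the query register. By Pieri's rule, $X$ maps $\CC^d\otimes\cP_\lambda$ into $\bigoplus_\square\CC^d\otimes\cP_{\lambda+\square}$. Comparing Casimirs in \eqref{eq:leibniz} shows that, on each component of the image, $L$ equals the level of the added box. Therefore
\begin{equation}\label{eq:query}
X^\dagger\Sigma_\varphi X=\Sigma_\varphi+X^\dagger\varphi(L)X .
\end{equation}
Both formulas also hold for the diagonal left action on polynomials in two unitaries.

The query intertwines the action $F(X)\mapsto gF(Xg)$ on $\CC^d\otimes\cP$ with right translation. Consequently
\begin{equation}\label{eq:Q}
\id_{=z}(L)\,X=X\,Q_z,\qquad \tr_dQ_z=t_z .
\end{equation}
Here $Q_z$ acts on $\CC^d$ and the right factor of each $\cP_\lambda$. It projects onto the constituent obtained by adding a box of level $z$, and it vanishes if there is no such box.

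\section{Main proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound put $d=\lfloor2^n/2q\rfloor$ and write $\CC^{2^n}=(\CC^{2q}\otimes\CC^d)\oplus\CC^e$, where $e<2q$ is even. Let $\mathbf X=X_1\oplus\dots\oplus X_{2q}\oplus\id_e$. Let $\mathsf A$ exchange the block labels $2i-1\leftrightarrow2i$, and let $\mathsf B$ exchange $2i\leftrightarrow2i+1$ modulo $2q$. Extend both by a traceless Hermitian involution on $\CC^e$. There are fixed unitaries with $O_1^\dagger\sigma_x^1O_1=\mathsf A$ and $O_2\sigma_z^nO_2^\dagger=\mathsf B$, and we take $U=O_1\mathbf XO_2$. Each of the $2q$ diagonal blocks of $(\mathsf B\mathbf X^\dagger\mathsf A\mathbf X)^q$ is unitarily similar to the product $W$ of \eqref{eq:W} or to $W^\dagger$. Hence
\[
\mathsf{OTOC}_q(U)=\mathrm{Re}\tr W/d+O(1/d).
\]

Suppose that an estimator makes $T\le c\,n2^n$ queries, with $c=c(q)>0$ small, and accept when its output exceeds $3/8$. Let $g(W)$ be the acceptance probability when $u,X_2,\dots,X_{2q}$ are independent Haar unitaries and $X_1$ is chosen to make the product \eqref{eq:W} equal to $uWu^\dagger$. Then $g$ is a class function, and $|g(W)-g(W')|\le2T\|W-W'\|$. Put
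\begin{equation}\label{eq:ps}
p_s=\Ex_{W'\sim U(d-s)}\,g(\id_s\oplus W'),\qquad s_*=\lceil3d/4\rceil .
\end{equation}
Since $\Ex|\tr W'|^2=1$, correctness of the estimator gives $p_0\le1/3+o(1)$ and $p_{s_*}\ge2/3-o(1)$.

We claim that, for all $O,O'\in U(d)$ and $d/5\le r\le d$,
\begin{equation}\label{eq:restricted}
\big\|\Ex_{W'\sim U(r)}\big[g\big(O(\id\oplus W')O'\big)\,W'\big]\big\|\le\varepsilon,\qquad\text{where }\varepsilon=O(d^{-10}).
\end{equation}
Take independent Haar oracles $X'_1,\dots,X'_{2q}\in U(r)$ with product $W'$. Sample Haar unitaries $u,u_1,\dots,u_{2q-1}\in U(d)$, put $u_{2q}=uO$ and $u_0=uO'^\dagger$, and set
\[
X_i=u_i(\id\oplus X'_i)u_{i-1}^\dagger\quad(i\text{ odd}),\qquad X_i=u_{i-1}(\id\oplus X'_i)u_i^\dagger\quad(i\text{ even}).
\]
For fixed $X'$, the unitaries $u,X_2,\dots,X_{2q}$ are independent and Haar, and the product is $uO(\id\oplus W')O'u^\dagger$. Running the estimator therefore gives a $T$-query experiment on $\bigoplus_iX'_i\oplus\id$ with acceptance probability $g(O(\id\oplus W')O')$. For small $c$, Proposition~\ref{prop:chain} below applies in dimension $r$ and proves \eqref{eq:restricted}. Proposition~\ref{prop:interp} then gives $p_{s_*}-p_0=o(1)$, a contradiction.
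\end{proof}

\subsection{Narrow and flat representations}

The next three lemmas do not involve an experiment. They bound the overlap between the matrices $L$ of two representations.

\begin{lemma}\label{lem:exchange}
Let $\cK,\cK'$ have degree at most $N$. Put $\epsilon=1$ if $\cK'$ is flat and $\epsilon=-1$ if it is narrow. On $\CC^d\otimes\cK\otimes\cK'$, for every $a>0$,
\[
\id_{\ge a}(L)\,L'\,\id_{\ge a}(L)\preceq(\epsilon C+7mN)/a .
\]
\end{lemma}
\begin{proof}
It suffices to treat $\cK=(\CC^d)^{\otimes\ell}$, which contains every irreducible of degree $\ell$. Then $L=\sum_i\Omega_i$ with $\Omega_i=J_iJ_i^\dagger$, where $J_i$ inserts $|\omega\rangle$ on the first register and factor $i$. Also $C=\sum_jE'_j$, where $E'_j$ acts on factor $j$ and $\cK'$, and $L'J_j=E'_jJ_j$.

Let $G=\epsilon E'+4m$, so that $-G\preceq E'\preceq G$. For a vector $v$ put $v_i=J_i^\dagger v$. If $i\ne j$, then $J_i^\dagger J_j$ is the unitary which moves factor $i$ to position $j$. Thus
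\[
|\langle v|\Omega_iL'\Omega_j|v\rangle|=|\langle v_i|E'_jJ_i^\dagger J_j|v_j\rangle|\le\tfrac12\langle v_i|G_j|v_i\rangle+\tfrac12\langle v_j|G_i|v_j\rangle .
\]
For $i=j$ we have $J_i^\dagger L'J_i=\tr_dL'\le N$. Now $(C-L')\Omega_i=\sum_{j\ne i}E'_j\Omega_i$ is Hermitian, so $K=\epsilon(C-L')+5mN$ commutes with $L$. Summing over $i,j$ gives
\[
LL'L\preceq\sum_i\Big(N+\sum_{j\ne i}G_j\Big)\Omega_i\preceq KL .
\]
By \eqref{eq:Csign}, $0\preceq K\preceq\epsilon C+7mN$. Multiplying on both sides by $L^{-1}\id_{\ge a}(L)$ finishes the proof.
\end{proof}

From here on, $\varphi(z)=\max(z-d,0)$.

\begin{lemma}\label{lem:split}
Consider the tensor product of a narrow and a flat representation, of total degree at most $N$, with matrices $L_\nar$ and $L_\fla$. Let $\Pi$ be the support projector of $L_\fla$, and let $\beta$ be the diagram of the flat factor. Then
\[
\text{(i) }\|L_\nar\Pi\|=O(N^{3/4}),\qquad
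\text{(ii) }\varphi(L_\nar+L_\fla)=L_\fla-d\Pi+O(N^{7/8}),\qquad
\text{(iii) }\Sigma_\varphi=\cont(\beta)+O(N^{3/2}).
\]
\end{lemma}
\begin{proof}
(i) Lemma~\ref{lem:exchange} with $a=d/2$, together with \eqref{eq:Csign}, gives $\Pi L_\nar\Pi\preceq18mN/d$. Since $L_\nar\preceq2d$, we get $\|L_\nar\Pi\|^2\le36mN$.

(ii) Put $\tilde L=(\id-\Pi)L_\nar(\id-\Pi)=L_\nar+O(N^{3/4})$. Its support is orthogonal to that of $L_\fla$, so $\varphi(\tilde L+L_\fla)=\varphi(\tilde L)+\varphi(L_\fla)=L_\fla-d\Pi+O(m)$. Operator monotonicity of the square root gives $\||Y|-|Y'|\|\le\|Y^2-Y'^2\|^{1/2}$ for Hermitian $Y,Y'$. As $2\varphi(z)=|z-d|+z-d$, replacing $\tilde L$ by $L_\nar$ costs $O((N\cdot N^{3/4})^{1/2})$.

(iii) A narrow irreducible embeds in a product of $2m$ exterior powers. By Pieri's rule, each constituent $\nu$ of its product with $\cV_\beta$ has $\beta_i\le\nu_i\le\beta_i+2m$. So $\sum\nu_i^2=\sum\beta_i^2+O(mN)$. Every box $(i,j)$ has $\min(i,j)\le m$, and therefore $\Sigma_\varphi=\frac12\sum\nu_i^2+O(mN)$ and $\cont(\beta)=\frac12\sum\beta_i^2+O(mN)$.
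\end{proof}

We now take one pair of blocks and call them $U$ and $V$. We work in $\cP_U\otimes\cP_V$, in total degree at most $N$, and write $\deg$ for the total degree operator. On $\CC^d\otimes\cP_U\otimes\cP_V$ put $A=L^V$ and $B=L^U$. Define
\[
C=\langle L^U,E^V\rangle,\qquad \Theta=\Sigma_\varphi^{UV}-\Sigma_\varphi^U-\Sigma_\varphi^V ,
\]
where $\Sigma^{UV}_\varphi$ refers to the diagonal left action. Both operators are symmetric in $U$ and $V$. Informally, $\Theta$ measures how well the long rows of the two diagrams are aligned.

\begin{lemma}\label{lem:pair}
We have $\Theta\succeq-O(N^{3/2})$, and
\begin{align}
\id_{\ge D}(A)\,B\,\id_{\ge D}(A)&\preceq\big(2\Theta-C+O(N^{3/2})\big)/D,\label{eq:farfar}\\
\varphi(A+B)-\varphi(A)&\preceq\frac4d\,\Theta+8N\,\id_{<s_0}(A)+O(N^{7/8}).\label{eq:drift}
\end{align}
\end{lemma}
\begin{proof}
Fix the two diagrams. Split each as $\lambda=\lambda^\nar+\lambda^\fla$, with $\lambda_i^\nar=\min(\lambda_i,m)$. Then $\lambda^\nar$ has at most $m$ columns, $\lambda^\fla$ has at most $m$ rows, and $\cV_\lambda$ is a subrepresentation of $\cV_{\lambda^\nar}\otimes\cV_{\lambda^\fla}$. So it suffices to prove the inequalities on the fourfold tensor product, where $A=A_\nar+A_\fla$ and $B=B_\nar+B_\fla$.

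The operator $C$ splits into four terms, and the two mixed ones are $O(N^{3/2})$ by \eqref{eq:Csign}. The two narrow factors together are narrow, and the two flat factors together are flat. Three uses of Lemma~\ref{lem:split}(iii) and the Casimir formula then give
\begin{equation}\label{eq:ThetaC}
\Theta=C_{\fla\fla}+O(N^{3/2}),\qquad C=C_{\fla\fla}+C_{\nar\nar}+O(N^{3/2}).
\end{equation}
The bound on $\Theta$ follows from \eqref{eq:Csign}. Applying Lemma~\ref{lem:exchange} to $(A,B_\fla)$ and to $(A,B_\nar)$ bounds the left side of \eqref{eq:farfar} by $(C_{\fla\fla}-C_{\nar\nar}+O(N^{3/2}))/D$, as required.

For \eqref{eq:drift}, apply Lemma~\ref{lem:split}(ii) to $A+B$ and to $A$. The support of $A_\fla+B_\fla$ contains that of $A_\fla$, so
\[
\varphi(A+B)-\varphi(A)\preceq B_\fla+O(N^{7/8}).
\]
Let $\Pi,\Pi'$ be the support projectors of $A_\fla,B_\fla$. Then
\[
B_\fla\preceq2\,\Pi B_\fla\Pi+4N(\id-\Pi)\Pi'(\id-\Pi).
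\]
By Lemma~\ref{lem:exchange} with $a=d/2$ and \eqref{eq:ThetaC}, the first term is at most $4\Theta/d+O(N^{3/2}/d)$. For the second, Lemma~\ref{lem:split}(i) gives $\|\Pi'(\id-\Pi)A\|=\|\Pi'(\id-\Pi)A_\nar\|=O(N^{3/4})$. Hence every vector $v$ satisfies
\[
\|\Pi'(\id-\Pi)v\|\le\|\id_{<s_0}(A)v\|+O(N^{3/4}/s_0)\|v\| ,
\]
and the second term is at most $8N\id_{<s_0}(A)+O(N^{5/2}/s_0^2)$. Both error terms are $O(N^{7/8})$.
\end{proof}

\subsection{Potentials for forward queries}

The following lemma concerns a single unitary. It is an operator inequality expressing the logarithmic obstruction to transposition found in~\cite{Tr1,Tr2,Tr3}. The two-by-two structure in its proof is Young's orthogonal form, which also underlies~\cite{Inv1,Inv2}. Below, $L$ acts on $\cP$ and an auxiliary copy of $\CC^d$, distinct from the query register.

\begin{lemma}\label{lem:Gamma}
There are an absolute constant $\kappa$ and an operator $\Gamma$, which is a function of $L$ on each $\CC^d\otimes\cP_\lambda$ with $|\lambda|\le N$, such that
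\[
\gamma\,\id_{\ge D}(L)\preceq\Gamma\preceq L+s_0,\qquad \gamma:=\tfrac1{20}\,e^{-3\kappa N/d}\sqrt{s_0D},
\]
and $X^\dagger\Gamma X\preceq\Gamma$ in degree less than $N$.
\end{lemma}
\begin{proof}
Let $s$ range over $1,2,4,\dots$, let $\lambda'_j$ be the length of column $j$, and put $\chi(\xi)=(1+\xi^{1/8})^{-1}$. Define
\[
\mu_s(\lambda)=\frac{|\lambda|}d+\sum_{1\le j\le2N/d}\chi\Big(\frac{s_0+d-\lambda'_j}{s}\Big),\qquad
a_s(\lambda)=\frac{\sqrt{s_0s}}7\,e^{-\kappa\mu_s(\lambda)},\qquad
F_\lambda(x)=\sum_sa_s(\lambda)\frac x{x+s},
\]
and $\Gamma=F_\lambda(L+s_0)$. We have $0\le\mu_s\le3N/d$. Geometric sums give $\frac1{20}e^{-3\kappa N/d}\sqrt{s_0x}\le F_\lambda(x)\le\sqrt{s_0x}$ for $x\ge1$, which proves the two bounds on $\Gamma$. Since $\mu_s$ is nondecreasing in $s$,
\begin{equation}\label{eq:mono}
a_{s'}\ge\sqrt{s'/s}\;a_s\qquad(s'\le s).
\end{equation}

\emph{Decrease of the weights.} Let $\nu=\lambda+\square$, where the new box lies in column $j$ and has level $y-s_0$. Put $w(\xi)=\min(\xi,1/\xi)^{1/8}$. We claim that $\mu_s(\nu)-\mu_s(\lambda)\ge w(y/s)/(64y)$. If $j>2N/d$, then $y\ge d/2$ and the term $|\lambda|/d$ suffices. Otherwise $s_0+d-\lambda'_j$ drops from $y-j+1$ to $y-j$, within $[y/2,y]$, and we use $-\chi'(\xi)\ge w(\xi)/(32\xi)$. Writing $a_s=a_s(\nu)$ and $F=F_\nu$, we obtain
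\begin{equation}\label{eq:gain}
F_\lambda(x)-F(x)\ge\frac\kappa{64}\,\delta(x,y),\qquad \delta(x,y):=\sum_sa_s\,\frac x{x+s}\,\frac{w(y/s)}y .
\end{equation}

\emph{Reduction to scalars.} Work on the auxiliary register, the query register and $\cP_\nu$. Let $L_Q$ be the matrix $L$ formed with the query register, and put $\hat x=L-S+s_0$ and $\hat y=L_Q+s_0$. These operators commute, because $L_Q$ commutes with the generators on the left of \eqref{eq:leibniz}. Their spectra lie in $[s_0-1,3N]$. By \eqref{eq:leibniz}, $\hat xX=X(L+s_0)$, and on the image of $X$ the operator $\hat y-s_0$ is the level of the new box. In view of \eqref{eq:gain}, it is enough to prove
\begin{equation}\label{eq:goal}
F(\hat x+S)-F(\hat x)\preceq\frac\kappa{64}\,\delta(\hat x,\hat y).
\end{equation}
From $S\hat yS=\hat x+S$ we get $[S,\hat x+\hat y]=0$ and $S(\hat y-\hat x)+(\hat y-\hat x)S=2$. So $S$ couples the joint eigenspace $(x,y)$ only to itself and to $(y,x)$, and its diagonal block there is $1/(y-x)$. In particular $|y-x|\ge1$.

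Since $F$ is operator concave, the left side of \eqref{eq:goal} is at most $\sum_sa_ss(\hat x+s)^{-1}S(\hat x+s)^{-1}$. For $x<y$, this operator has diagonal block $F'(x)/(y-x)$ on $(x,y)$ and a negative diagonal block on $(y,x)$. Its off-diagonal block has norm at most $\sum_sb_s$, where $b_s=a_ss/((x+s)(y+s))$. Thus \eqref{eq:goal} holds for a large absolute $\kappa$ once we show
\begin{equation}\label{eq:scalar}
\frac{F'(x)}{y-x}\lesssim\delta(x,y),\qquad \sum_sb_s\lesssim\sqrt{\delta(x,y)\,\delta(y,x)},
\end{equation}
with constants independent of $\kappa$.

\emph{The scalar bounds.} Let $\sigma$ be the power of two with $\sigma\le x<2\sigma$. By \eqref{eq:mono}, the terms $s>\sigma$ contribute $O(a_\sigma)$ to $xF'(x)$. Therefore
\[
xF'(x)\lesssim\sum_{s\le\sigma}a_s\frac sx\lesssim y\,(y/x)^{1/8}\,\delta(x,y).
\]
Moreover $y(y/x)^{1/8}\lesssim x(y-x)$. For $y\le2x$ this follows from $y-x\ge1$, and for $y>2x$ from $x\ge s_0-1\ge(3N)^{1/8}$. This proves the first bound in \eqref{eq:scalar}.

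For $s\le\sigma$ we have $b_s\le a_ss/(xy)$, while the $s$th terms of $\delta(x,y)$ and $\delta(y,x)$ are at least $a_ss/(2y^2)$ and $a_ss/(2x^2)$. So these $b_s$ sum to at most $2\sqrt{\delta(x,y)\delta(y,x)}$. For $s>\sigma$, keep only term $\sigma$ of $\delta(x,y)$ and term $s$ of $\delta(y,x)$. Using \eqref{eq:mono},
\[
\delta(x,y)\,\delta(y,x)\gtrsim\frac{a_s^2}{x(y+s)}\Big(\frac xs\Big)^{5/8}\Big(\frac xy\Big)^{1/8}
\ge\frac{a_s^2}{(y+s)^2}\Big(\frac{y+s}x\Big)^{1/4}\ge b_s^2\,\Big(\frac sx\Big)^{1/4}.
\]
Summing the geometric series $\sum_{s>\sigma}(x/s)^{1/8}$ gives the second bound.
\end{proof}

We return to the pair $U,V$. Call a Hermitian operator $H$ on $\cP_U\otimes\cP_V$ \emph{stable} if it preserves both diagrams, acts only on the left factors, and satisfies $U^\dagger HU\preceq H$ and $V^\dagger HV\preceq H$ in total degree less than $N$. The identity on the query register is implicit.

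\begin{lemma}\label{lem:M}
For a sufficiently small absolute $c_0$, there is a stable $M\succeq0$ whose value on the constant function is at most $d^{-1/50}$, such that in total degree less than $N$,
\[
V^\dagger\,\id_{\ge D}(B)\,V\preceq M,\qquad U^\dagger\,\id_{\ge D}(A)\,U\preceq M .
\]
\end{lemma}
\begin{proof}
The construction is symmetric in $U$ and $V$, so we check only queries to $V$. Put $R=d^{1.9}$.

\emph{Step 1: a stable majorant of $\Theta$.} Let $\Xi$ count the boxes of level less than $s_0$ in the two diagrams. Such boxes lie in columns longer than $d/2$, with at most $s_0$ per column, so $\Xi\le2Ns_0/d$. Hence
\[
\Theta':=\Theta-8N\Xi+R\succeq\Theta+R/2\succeq0 .
\]
By \eqref{eq:query} and \eqref{eq:drift},
\[
V^\dagger\Theta'V-\Theta'\preceq V^\dagger\big(4\Theta/d+O(N^{7/8})\big)V\preceq(4/d)\,V^\dagger\Theta'V .
\]
So $H_1=(1-4/d)^{\deg-N}\,\Theta'$ is stable and $H_1\succeq\Theta+R/2$. Its value on the constant function is at most $Re^{5N/d}$.

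\emph{Step 2: adding the low levels.} Put $d'=d+1$ and
\[
\Lambda=E^2(E+d')^{-1}=E-d'+d'^2(E+d')^{-1}\succeq0,\qquad
\Phi=\langle\Gamma^U,\Lambda^V\rangle,\qquad \Phi'=\langle\Gamma^V,\Lambda^U\rangle .
\]
Both $\Phi$ and $\Phi'$ are positive and vanish on the constant function. Lemma~\ref{lem:Gamma} and positivity of the pairing give $V^\dagger\Phi'V\preceq\Phi'$.

By \eqref{eq:leibniz}, $(E-\Omega)V=VE$, where $E=E^V$ and $\Omega$ acts on the auxiliary and query registers. The operator $E-\Omega$ is the matrix $E$ of the representation $\overline{\CC^d}\otimes\cP_V$. The highest weights of that representation have last entry at least $-1$, so $E-\Omega\succeq-d$. It follows that $(E+d')^{-1}\preceq(E-\Omega+d')^{-1}$, and hence $V^\dagger\Lambda V\preceq\Lambda+V^\dagger\Omega V$. The pairing $\langle\Gamma^U,\Omega\rangle$ is $\Gamma^U$ formed with the query register, which is at most $B+s_0$. We conclude that
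\[
V^\dagger\Phi V\preceq\Phi+V^\dagger BV+s_0,\qquad\text{and likewise}\qquad V^\dagger CV=C+V^\dagger BV .
\]
Therefore $H=2H_1+\Phi+\Phi'-C-s_0\deg$ is stable, and
\[
H\succeq\Phi+\Phi'+(2\Theta-C+R/2).
\]
By \eqref{eq:farfar}, the bracket is at least $D\,\id_{\ge D}(A)B\id_{\ge D}(A)$. So $H\succeq\Phi$, and by stability
\begin{equation}\label{eq:high}
V^\dagger\,\id_{\ge D}(A)\,\id_{\ge D}(B)\,\id_{\ge D}(A)\,V\preceq V^\dagger HV/D^2\preceq H/D^2 .
\end{equation}

\emph{Step 3: queries which add a box of low level.} Form $\Gamma^U$ with the query register, and let $T_z=Q_zV^\dagger\Gamma^UVQ_z$. A diagram has at most $2N/d$ removable boxes of level less than $D$, and $\Gamma^U$ preserves the diagram of $V$. So \eqref{eq:Q} and the Cauchy--Schwarz inequality give
\[
V^\dagger\,\id_{<D}(A)\,\Gamma^U\,\id_{<D}(A)\,V\preceq\frac{2N}d\sum_{z<D}T_z .
\]
The operator $T_z$ commutes with the action $F(V)\mapsto gF(Vg)$. By Schur's lemma it preserves the diagram $\lambda$ of $V$, and for each $\lambda$ it equals $Q_z\otimes h$ with $h\succeq0$. Hence $T_z\preceq t_z^{-1}\tr_dT_z\preceq(N/z)\tr_dT_z$, by \eqref{eq:t}.

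To evaluate the partial trace, consider the isometry $V^T=\sum|j\rangle\langle b|\,V_{bj}$. It satisfies $L_{ab}V^T=V^T(L_{ab}+|a\rangle\langle b|)$. So it pulls back the projector onto $\cP_{\lambda+\square}$ to the projector $\id_{=z-d}(E)$ on $\CC^d\otimes\cP_\lambda$. Writing out the indices gives $\tr_dT_z=\langle\Gamma^U,\id_{=z-d}(E^V)\rangle$. Since $(z-d)^2/(z+1)\ge d^2/(8z)$ for $1\le z<D$, we get $\sum_{z<D}T_z\preceq8N\Phi/d^2$.

Combining this with \eqref{eq:high} and $\id_{\ge D}(B)\preceq\Gamma^U/\gamma$,
\[
V^\dagger\,\id_{\ge D}(B)\,V\preceq\Big(\frac2{D^2}+\frac{32N^2}{d^3\gamma}\Big)H .
\]
Choose $c_0$ with $3\kappa c_0\le0.001$ and $c_0\le0.001$. As $\sqrt{s_0D}=d^{0.9325}$, the prefactor is at most $d^{-1.93}$ for large $d$. The value of $H$ on the constant function is at most $2Re^{5N/d}\le d^{1.91}$. We take $M=d^{-1.93}H$.
\end{proof}

\subsection{Correlation with the alternating product}

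\begin{proposition}\label{prop:chain}
Let $q\ge4000$, and let $X_1,\dots,X_{2q}\in U(d)$ be independent and Haar random. Let $f$ be the acceptance probability of an experiment with fewer than $N$ forward queries to $\bigoplus_iX_i\oplus\id$. Then the product \eqref{eq:W} satisfies $\|\Ex[fW]\|=O(d^{-10})$.
\end{proposition}
\begin{proof}
Write $W=Y_q\cdots Y_1$, where $Y_i=U_i^\dagger V_i$ with $U_i=X_{2i}$ and $V_i=X_{2i-1}$. Regard these as multiplication operators on $\CC^d\otimes L^2(U(d)^{2q})$. Put $\eta=d^{-1/200}$. Let $M_i$ be the operator of Lemma~\ref{lem:M} for pair $i$. Let $P_i$ project onto the polynomials of degree less than $N$ in that pair which lie in the spectral subspace $M_i\le\eta^2$.

For a block $X$ put $Q^X=\sum_{z<D}Q_z$. This projector commutes with every $P_i$. By \eqref{eq:Q} and Lemma~\ref{lem:M},
\[
\|(\id-Q^{U_i})P_iY_iP_i\|=\|P_iU_i^\dagger\,\id_{\ge D}(L^{U_i})\,V_iP_i\|\le\eta ,
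\]
and symmetrically $\|P_iY_iP_i(\id-Q^{V_i})\|\le\eta$.

The projectors $Q^X,Q^{X'}$ of two different blocks are nearly orthogonal in degree less than $N$. To see this, write the inclusions of their ranges as $J=\sum_a|a\rangle J_a$ and $J'=\sum_a|a\rangle J'_a$. Then $\sum_aJ_aJ_a^\dagger=\tr_dQ^X\preceq4DN/d^2\le\eta$ by \eqref{eq:t}, and the same holds for $J'$. Since $J_a$ and $J_a'$ act on different tensor factors,
\[
\|Q^{X'}Q^X\|=\Big\|\sum_a(J_a\otimes\id)(\id\otimes J_a'^\dagger)\Big\|\le\Big\|\sum_aJ_aJ_a^\dagger\Big\|^{1/2}\Big\|\sum_aJ'_aJ_a'^\dagger\Big\|^{1/2}\le\eta .
\]
For $i\le2000$, put $Z_i=Y_{2i}Y_{2i-1}$ and $G_i=P_{2i}P_{2i-1}$. The three estimates above give $\|G_iZ_iG_i\|\le3\eta$.

Let $\Psi$ be the final state of the purified experiment. Any product of distinct $M_i$ is a tensor product of positive stable operators, so no query increases its expectation. The other operations of the experiment commute with it. Since $\id-G_i\preceq\eta^{-2}(M_{2i}+M_{2i-1})$ on polynomials of degree less than $N$, and each $M_i$ starts at no more than $\eta^4$, every set $I\subseteq\{1,\dots,2000\}$ satisfies
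\[
\Big\|\prod_{i\in I}(\id-G_i)\Psi\Big\|^2\le(2\eta^2)^{|I|}.
\]
For unit vectors $x,y$ we have $\Ex[f\,y^\dagger Wx]=\langle y\otimes\Psi|\,\Pi_{\rm acc}W\,|x\otimes\Psi\rangle$, where $\Pi_{\rm acc}$ is the accepting projector. Substitute
\[
Z_i=G_iZ_iG_i+G_iZ_i(\id-G_i)+(\id-G_i)Z_i
\]
for each $i\le2000$. A factor $\id-G_i$ commutes with $\Pi_{\rm acc}$ and with the operators of all other blocks, so it can be moved onto the ket or the bra. Each of the $3^{2000}$ terms is then at most $(3\eta)^{2000}$ in modulus. The sum is at most $9^{2000}d^{-10}$.
\end{proof}

\subsection{From small correlation to indistinguishability}

\begin{proposition}\label{prop:interp}
Let $g$ be a real class function on $U(d)$ which is $2T$-Lipschitz and satisfies \eqref{eq:restricted}. Then the averages \eqref{eq:ps} obey $|p_{s_*}-p_0|=O(d^8\varepsilon+T/d^2)$.
\end{proposition}
\begin{proof}
Fix $s<s_*$ and put $r=d-s$. Let $W\in U(r)$ be Haar random, and abbreviate $g(\id_s\oplus W)$ to $g$. Let $x\in\CC^r$ be an independent uniform unit vector. Put $\alpha=x^\dagger Wx$ and $W^\circ=W(\id-xx^\dagger)$. Conditioned on $(x,Wx)$, we can write $W=O(1\oplus W')O'$ and $W^\circ=O(0\oplus W')O'$, with $O,O'$ fixed and $W'\in U(r-1)$ Haar random. So \eqref{eq:restricted} gives
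\begin{equation}\label{eq:cond}
\big\|\Ex[g\,W^\circ\mid x,Wx]\big\|\le\varepsilon .
\end{equation}

Let $h(\alpha)$ be smooth on the closed unit disc, with Wirtinger derivatives $\partial h$ and $\bar\partial h$. Write $x=\xi/|\xi|$ with $\xi$ a standard complex Gaussian vector. The integral of $\sum_i\partial_{\xi_i}[(W\xi)_i\,h\,e^{-|\xi|^2}]$ vanishes, so for each fixed $W$,
\[
\Ex_x\big[(\tr W-r\alpha)\,h+(x^\dagger W^2x-\alpha^2)\,\partial h+(1-|\alpha|^2)\,\bar\partial h\big]=0 .
\]
Here $\tr W=\alpha+\tr W^\circ$ and $x^\dagger W^2x-\alpha^2=x^\dagger W^\circ(Wx)$. Multiplying by $g$, averaging over $W$ and using \eqref{eq:cond}, we obtain
\begin{equation}\label{eq:ward}
\Big|\Ex\big[g\,\big((1-|\alpha|^2)\,\bar\partial h-(r-1)\alpha h\big)\big]\Big|\le\varepsilon\,\Ex\big[r|h|+|\partial h|\big].
\end{equation}

For $0\le\rho<1$, let $K_\rho=(1-\rho^2)^r|1-\rho\alpha|^{-2r}$. As a function of $Wx$, this is the invariant Poisson kernel of the unit ball at $\rho x$. It reproduces holomorphic functions~\cite{Rudin}, so $\Ex[K_\rho\mid x]=1$ and $\Ex[\alpha K_\rho\mid x]=\rho$. Take $h=K_\rho\,(1-\rho\bar\alpha)/(1-\rho\alpha)$. Then $|h|=K_\rho$ and $|\partial h|\le(r+1)K_\rho/(1-\rho)$, and direct differentiation gives
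\[
(1-|\alpha|^2)\,\bar\partial h-(r-1)\alpha h=(r-1)K_\rho\,\frac{\rho-\alpha}{1-\rho\alpha},\qquad
\partial_\rho K_\rho=\frac{2r}{1-\rho^2}\,K_\rho\,\mathrm{Re}\,\frac{\alpha-\rho}{1-\rho\alpha}.
\]
Thus \eqref{eq:ward} yields $|\partial_\rho\Ex[gK_\rho]|\lesssim d\varepsilon/(1-\rho)^2$. Integrating up to $\rho=1-d^{-6}$ gives $\Ex[gK_\rho]=p_s+O(d^7\varepsilon)$.

Under the law with density $K_\rho$, the mean of $\|Wx-x\|^2$ is $2d^{-6}$. Choose a unitary $O_x$, depending only on $(x,Wx)$, with $O_xWx=x$ and $\|O_x-\id\|=\|Wx-x\|$. An element of $SU(2)$ on a plane containing both vectors does this. Then $O_xW$ is Haar distributed on the stabilizer of $x$. Since $g$ is a $2T$-Lipschitz class function, $\Ex[gK_\rho]=p_{s+1}+O(Td^{-3})$. Summing over $s<s_*$ completes the proof.
\end{proof}

\end{document}
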